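\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{alg}{Algorithm}
\newtheorem{theorem}{Theorem}
\newcommand{\an}{\mathrm{an}}
\newcommand{\ant}{\mathrm{ant}}
\newcommand{\arc}{\leftrightarrow}
\newcommand{\dn}{{\downarrow}}
\newcommand{\pth}[1]{\langle #1\rangle}

\title{Markov Duality for Maximal Ancestral Graphs\\ and Their Subclasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf ABSTRACT}: Complementing every conditioning set turns the independence model of an undirected graph into that of a bidirected graph. For Gaussian distributions this operation inverts the covariance matrix. We determine which other maximal ancestral graphs have a dual in this sense. Two such graphs are dual if and only if they have the same skeleton, each unshielded V-configuration is a collider in exactly one of them, and their minimal collider paths have no chords. We give necessary and sufficient conditions for a dual to exist, and polynomial-time constructions, for maximal ancestral graphs and four standard subclasses. In particular, a directed acyclic graph has a directed acyclic dual if and only if it avoids five types of induced subgraph with at most five nodes. A dual is then obtained by reversing its transitive arrows.

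\section{Introduction}
\paragraph{Introduction and motivation.} \citet{S11} studied when a maximal ancestral graph (MAG) is Markov equivalent to a regression chain graph (RCG), an undirected graph (UG), a bidirected graph (BG), or a directed acyclic graph (DAG). Two of the answers mirror each other: equivalence to a UG requires that there be no unshielded collider, and equivalence to a BG that there be no unshielded non-collider. A UG and a BG with the same skeleton are known to be \emph{dual}, meaning that a set separates two nodes in one exactly when its complement separates them in the other.

This suggests asking what happens when both kinds of V-configuration occur. Does exchanging colliders and non-colliders still produce the dual model, and when can the exchange be carried out? In Gaussian terms: when do the inverses of the covariance matrices in a graphical model form another graphical model?

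\paragraph{Some questions for Markov duality.} Each of the four problems of \citet{S11} has a counterpart for duality.
\begin{description}
\item[1) Internal duality:] When are two graphs from one class dual?
\item[2) External duality:] When are two graphs from different classes dual?
\item[3) Representational duality:] When does a given graph have a dual in a prescribed class?
\item[4) Algorithms:] How can such a dual be constructed?
\end{description}
We answer all four for MAGs, RCGs, UGs, BGs, and DAGs.

\paragraph{Some earlier results on duality.} Duality of independence models is due to \citet{M92}, and its relation to matrix inversion is proved in \citet{LM07}. The duality between UGs and BGs was developed and applied by \citet{K96}, \citet{BR03}, and \citet{MRR13}. For transitive DAGs, duality with the reversed DAG is implicit in the description of lattice models by matrix groups in \citet{AP93}. We know of no earlier characterisation of the DAGs, RCGs, or MAGs that have a dual.

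Our condition for two graphs to be dual parallels the equivalence theorems of \citet{ZZL05} and \citet{ARS09} for MAGs, and of \citet{WS12} for RCGs. The general construction borrows two ideas. One is to read arrowheads from the role of a node in separating sets \citep{CH11,MS26}. The other is to orient a skeleton by a preorder \citep{DR08,S17}. In those works the graph represents a given model. Here the main problem is to decide from a graph whether its dual model is representable at all.

\paragraph{Structure of the paper.} Section 2 contains the graphical preliminaries, and Section 3 introduces duality. Section 4 answers the first two questions (Theorem~\ref{t:pair}). Section 5 answers the last two, for dual MAGs (Theorem~\ref{t:mag}), for duals in the subclasses (Theorem~\ref{t:rcg}), and by forbidden subgraphs when both graphs are DAGs (Theorem~\ref{t:dag}). Section 6 collects the conditions in a table.

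\section{Ancestral graphs and their independence interpretation}
\paragraph{Basic definitions.} Graphs have a finite node set $V$, no loops, and at most one edge between two nodes. An edge is a line $i-j$, an arrow $i\to j$, or an arc $i\arc j$. An end of an edge that is not an arrowhead is a \emph{tail}. We write $i\sim j$ for adjacency and $G[W]$ for the subgraph induced by $W$. The \emph{skeleton} records only the adjacencies. A walk may repeat nodes, whereas a path may not. A walk is \emph{inside} $W$ if all its nodes are in $W$.

An occurrence of an inner node on a walk is a \emph{collider} if both incident edges of the walk have an arrowhead there. A \emph{collider walk} has only colliders as inner nodes, and a \emph{trek} is a walk without colliders. A single edge is both. Cutting out closed subwalks turns a collider walk between distinct nodes into a collider path.

A \emph{V-configuration} is a path $\pth{i,k,j}$. It is called a collider or a non-collider according to the status of $k$, and it is \emph{unshielded} if $i\not\sim j$. A walk is \emph{unshielded} if any three consecutive nodes form an unshielded V-configuration. Thus chordless paths are unshielded, but the endpoints of an unshielded walk may be adjacent or equal.

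We call $k$ an \emph{ancestor} of $l$, and $l$ a \emph{descendant} of $k$, if $k=l$ or $k\to\cdots\to l$. We call $k$ \emph{anterior} to $l$ if $k=l$ or there is a path from $k$ to $l$ whose edges all have a tail at the end nearer to $k$. The nodes that are ancestors of, or anterior to, a member of $A$ form the sets $\an(A)$ and $\ant(A)$. Both sets contain $A$. A subscript indicates the graph.

\paragraph{Ancestral graphs and $m$-separation.} A graph is \emph{ancestral} if no endpoint of a line carries an arrowhead, and $k\notin\an(l)$ whenever the $kl$-edge has an arrowhead at $k$. We use two consequences throughout. A node carrying an arrowhead is anterior only to its descendants, and all tails at it belong to arrows. Also, an edge between $k$ and $l$ has a tail at $k$ if and only if $k\in\ant(l)$.

A path between $i$ and $j$ is \emph{$m$-connecting} given $C\subseteq V\setminus\{i,j\}$ if its colliders lie in $\an(C)$ and its other inner nodes lie outside $C$. If there is no such path, we call $C$ a \emph{separator} of $i,j$ and write $i\perp_G j\mid C$. For sets, $X\perp_G Y\mid C$ means that this holds for all $i\in X$ and $j\in Y$. Graphs with the same separations are \emph{Markov equivalent}.

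For $A\subseteq V$, let $G^A$ be the undirected graph on $A$ in which two nodes are adjacent when $G$ has a collider path between them inside $A$. We need two known properties of ancestral graphs.
\begin{description}
\item[(S1)] $i\perp_G j\mid C$ if and only if $C$ meets every path between $i$ and $j$ in $G^A$, where $A=\ant(\{i,j\}\cup C)$ \citep[Theorem 3.18]{RS02}.
\item[(S2)] For disjoint sets, $X\perp_G Y\cup Z\mid C$ implies $X\perp_G Y\mid C\cup Z$ \citep[Theorem 1]{SL14}.
\end{description}
An ancestral graph is \emph{maximal} if every non-adjacent pair has a separator. By (S1), this means that there is no \emph{inducing path}, that is, no collider path between non-adjacent nodes $a,b$ inside $\ant(a,b)$.

\paragraph{Subclasses of MAGs.} A graph is an RCG if its nodes can be partitioned into blocks $\tau_0,\dots,\tau_p$, with $\tau_0$ possibly empty, as follows. Edges within $\tau_0$ are lines, edges within any other block are arcs, and edges between blocks are arrows towards the higher index. UGs, BGs, and DAGs are RCGs. Every RCG is ancestral. The inner nodes of a collider path in an RCG share a block, and the endpoints are in no higher block. Hence RCGs are also maximal.

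\begin{lemma}\label{l:trek}
The following hold in an ancestral graph.
\begin{enumerate}
\item[(a)] Every node of a trek $\pth{v_0,\dots,v_n}$ is anterior to an endpoint. If the first edge has an arrowhead at $v_1$, then $v_1\to\cdots\to v_n$.
\item[(b)] Distinct nodes joined by a trek inside $W$ are joined inside $W$ by a trek that is a chordless path.
\item[(c)] If a walk between distinct nodes $a,b$ has all its colliders in $\an(a,b)$, then some trek between $a$ and $b$ uses only nodes of the walk and descendants of its colliders.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A trek that enters a node at an arrowhead must leave along an outgoing arrow. A trek that enters along a line must leave at a tail, since the node carries no arrowhead. So once a trek leaves a node at a tail, it does so at all later nodes. Every inner node has a tail on one side, and both claims follow.

(b) Take a shortest such trek, and let $s<t$. If the $v_{s-1}v_s$-edge has an arrowhead at $v_s$, then $v_s\to\cdots\to v_t$. In that case $v_s\ne v_t$, and any $v_sv_t$-edge has a tail at $v_s$. The symmetric statement holds at $v_t$. Therefore neither cutting out a closed subwalk nor taking a chord creates a collider, and so neither is possible.

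(c) Let $v_s$ be the last collider that is in $\an(a)$, or the initial node $a$ if there is none. Let $v_t$ be the next collider, or the final node $b$ if there is none. Then $v_t\in\an(b)$, and $a\leftarrow\cdots\leftarrow v_s,\dots,v_t\to\cdots\to b$ is the required trek.
\end{proof}

\section{Basic concepts for Markov duality}
\paragraph{Definition of duality.} MAGs $G$ and $H$ on $V$ are \emph{(Markov) dual} if, for all distinct $i,j$ and all $C\subseteq V\setminus\{i,j\}$,
\[
i\perp_H j\mid C\iff i\perp_G j\mid V\setminus(C\cup\{i,j\}).
\]
The relation is symmetric, and a dual is unique up to Markov equivalence.

\paragraph{The Gaussian interpretation.} Let $N(G)$ be the set of positive definite matrices $\Sigma$ for which $\mathcal N(0,\Sigma)$ satisfies all the independencies given by separation in $G$.

\begin{prop}
MAGs $G$ and $H$ are dual if and only if $N(H)=\{\Sigma^{-1}:\Sigma\in N(G)\}$.
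\end{prop}
\begin{proof}
Variables $i$ and $j$ are independent given $C$ under $\Sigma^{-1}$ if and only if they are independent given $V\setminus(C\cup\{i,j\})$ under $\Sigma$ \citep[Lemma 1]{LM07}. Statements about pairs determine all Gaussian independencies, so duality gives the equality. Conversely, each MAG has a Gaussian distribution whose independencies are exactly its separations \citep[Section 7]{RS02}. Thus the separations of $G$ are the independencies common to $N(G)$, and likewise for $H$.
\end{proof}

For example, given a non-singular sample covariance $S$, the dual estimator used by \citet{K96} minimises $\mathrm{tr}(S^{-1}\Sigma)-\log\det\Sigma$ over the model. Substituting $\Sigma=\Omega^{-1}$ turns this problem for $G$ into maximum likelihood estimation for $H$ with sample covariance $S^{-1}$. When $H$ is a DAG, ordinary regressions solve it.

\paragraph{Complementary graphs and plain graphs.} Two graphs are \emph{complementary} if they have the same skeleton and each unshielded V-configuration is a collider in exactly one of them. An unshielded walk is then a collider walk in one graph if and only if it is a trek in the other.

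Following \citet{ZZL05}, a collider path $\pth{v_0,\dots,v_n}$ with $v_0\not\sim v_n$ is \emph{minimal} if no proper subset of its nodes carries a collider path between $v_0$ and $v_n$. Taking a chord of such a path must create a non-collider. Hence every chord $v_sv_t$, with $s<t$, satisfies
\begin{equation}\label{e:chord}
v_s\to v_t\ \text{ and }\ s>0,\qquad\text{or}\qquad v_t\to v_s\ \text{ and }\ t<n.
\end{equation}
We call an ancestral graph \emph{plain} if its minimal collider paths are chordless. In a plain graph, two nodes joined by a collider path inside $W$ are joined by a chordless one inside $W$. Every RCG is plain, because a chord as in \eqref{e:chord} would lead from the block of the inner nodes to a higher block.

\paragraph{Indispensable nodes.} For a node $k$ of a MAG $G$, let $F(k)$ be the set of non-adjacent pairs $\{i,j\}$ such that every separator of $i,j$ contains $k$. No pair in $F(k)$ contains $k$ itself. Define
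\[
k\preceq l\iff F(k)\subseteq F(l),\qquad
\dn(a,b)=\{k: k\preceq a\text{ or }k\preceq b\}.
\]
These symbols always refer to the graph named $G$.

\begin{lemma}\label{l:F}
Let $i,j$ be non-adjacent nodes of a MAG $G$.
\begin{enumerate}
\item[(a)] $\{i,j\}\in F(k)$ if and only if $k$ is adjacent to both $i$ and $j$ in $G^{\ant(i,j)}$.
\item[(b)] If $\pth{i,k,j}$ is a non-collider, then $\{i,j\}\in F(k)$, and hence $k\not\preceq i$ and $k\not\preceq j$.
\end{enumerate}
\end{lemma}
\begin{proof}
A node adjacent to both $i$ and $j$ in $G^{\ant(i,j)}$ remains so in $G^A$ for all larger $A$. By (S1) it lies in every separator. For any other $k$, maximality and (S1) show that $\ant(i,j)\setminus\{i,j,k\}$ is a separator. Part (b) follows from the definition of $m$-connection.
\end{proof}

\begin{lemma}\label{l:mono}
Dual MAGs $G$ and $H$ are complementary. If $k\in\ant_H(l)$, then $k\preceq l$. If $k$ carries no arrowhead in $H$, then $F(k)=\varnothing$.
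\end{lemma}
\begin{proof}
The same pairs have separators in both graphs, so the skeletons agree. For an unshielded $\pth{i,k,j}$, a separator of $i,j$ contains $k$ exactly when $k$ is a non-collider. Complementing the separator therefore changes the status of $k$.

For the remaining claims, consider a non-adjacent pair $\{i,j\}$ not containing $k$. It belongs to $F(k)$ if and only if no separator in $H$ contains $k$.

Suppose that $k\in\ant_H(l)$ and $\{i,j\}\notin F(l)$. Then $l\in C\cup\{i,j\}$ for some separator $C$ in $H$. By (S1), $\ant_H(C\cup\{i,j\})\setminus\{i,j\}$ is also a separator in $H$, and it contains $k$. Hence $\{i,j\}\notin F(k)$.

If $k$ carries no arrowhead in $H$, neither does any node of $\ant_H(k)$. A collider path between $i$ and $j$ inside $\ant_H(i,j,k)$ would then lie inside $\ant_H(i,j)$, contrary to maximality. So $\ant_H(i,j,k)\setminus\{i,j\}$ is a separator in $H$ containing $k$.
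\end{proof}

\section{Internal and external Markov duality}
\subsection{Duality for maximal ancestral graphs}
\paragraph{Colliders of order one.} A \emph{first-order path} is a collider path $\pth{j,q_1,\dots,q_m,l,i}$, $m\ge1$, such that $j\not\sim i$, each $q_s$ is a parent of $i$, and $\pth{j,q_1,\dots,q_m,l}$ is unshielded. In the terminology of \citet{ARS09}, it is a discriminating path that makes $\pth{q_m,l,i}$ a collider of order one.

For such a path in a MAG $G$, a separator of $i,j$ must contain $q_1$, then $q_2$, and so on up to $q_m$. It must therefore omit $l$. Thus $\{i,j\}$ is in $F(q_1)$ but in neither $F(j)$ nor $F(l)$, and so
\begin{equation}\label{e:first}
q_1\notin\dn(j,l).
\end{equation}
The next proof uses discriminating subpaths in the manner of \citet{ARS09}.

\begin{lemma}\label{l:plain}
Let $G$ be a MAG with no first-order path. If $G$ is complementary to an ancestral graph $H$, then $G$ is plain.
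\end{lemma}
\begin{proof}
Let $\pi=\pth{v_0,\dots,v_n}$ be a minimal collider path in $G$. We first show that $\pi$ is unshielded. Call an index $r$ \emph{shielded} if $v_{r-1}\sim v_{r+1}$. By \eqref{e:chord}, it is then either \emph{forward}, with $v_{r-1}\to v_{r+1}$ and $r-1>0$, or \emph{backward}, with $v_{r+1}\to v_{r-1}$ and $r+1<n$.

Let $r$ be forward. Suppose that $0<s<r$, $v_s\to v_{r+1}$, and $v_{s-1}\sim v_{r+1}$. We cannot have $v_{r+1}\to v_{s-1}$, since $v_s\notin\an(v_{s-1})$. So \eqref{e:chord} gives $v_{s-1}\to v_{r+1}$ and $s-1>0$. Descending from $s=r-1$, we reach an index $p\le r-2$ such that
\[
v_p\not\sim v_{r+1},\qquad v_{p+1},\dots,v_{r-1}\text{ are parents of }v_{r+1}.
\]
As $\pth{v_p,\dots,v_{r+1}}$ is not a first-order path, some index in $[p+1,r-1]$ is shielded. Symmetrically, for a backward index $r'$ there is $p'\ge r'+2$ such that $v_{r'+1},\dots,v_{p'-1}$ are parents of $v_{r'-1}$ and some index in $[r'+1,p'-1]$ is shielded.

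Suppose that $\pi$ has a shielded index. After reversing $\pi$ if necessary, it has a forward one. Let $r$ be the smallest forward index, with $p$ as above, and let $r'$ be the largest shielded index in $[p+1,r-1]$. Then $r'$ is backward, and its choice forces $p'-1\ge r$. Hence $v_r\to v_{r'-1}$. If $r'-1>p$, then $v_r\to v_{r'-1}\to v_{r+1}$, contradicting the arrowhead at $v_r$ on the $v_rv_{r+1}$-edge. If $r'-1=p$, then $\pth{v_p,\dots,v_{r+1}}$ is an inducing path, contradicting maximality.

Thus $\pi$ is unshielded, and it is a trek in $H$. By Lemma~\ref{l:trek}(b), a subset of its nodes carries a chordless trek in $H$ between $v_0$ and $v_n$. This is a collider path in $G$, so by minimality it uses every node of $\pi$. Being chordless, it equals $\pi$.
\end{proof}

\paragraph{Descendants of colliders.} Conditioning on a descendant of a collider opens the collider, whereas the definition of $m$-connection has no such rule for non-colliders. The next lemma deals with this asymmetry.

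\begin{lemma}\label{l:desc}
Let $G$ and $H$ be complementary ancestral graphs, with $H$ plain. In $G$, let $\pth{a,k,b}$ be an unshielded collider and $d$ a descendant of $k$. Then $d$ is joined to $a$ or $b$ by an edge that has a tail at $d$ in $H$. In particular, $d\in\ant_H(a,b)$.
\end{lemma}
\begin{proof}
Choose a shortest path $k_0\to\cdots\to k_r=d$ in $G$ such that $\pth{a,k_0,b}$ is a collider. This path is chordless and avoids $a$ and $b$. In $G$, any edge between $k_s$ and $a$ or $b$ has an arrowhead at $k_s$, because $k_0\notin\ant_G(a,b)$. Hence no $k_s$ with $s\ge1$ is adjacent to both $a$ and $b$.

In $H$, $\pth{a,k_0,b}$ is a non-collider, which settles the case $r=0$. Let $r\ge1$. If $k_1$ were adjacent to neither $a$ nor $b$, then $\pth{a,k_0,k_1}$ and $\pth{b,k_0,k_1}$ would be colliders in $H$, and so would $\pth{a,k_0,b}$. We may therefore assume $k_1\sim a$ and $k_1\not\sim b$. Then $\pth{b,k_0,k_1}$ is a collider in $H$, which forces $k_0\to a$ in $H$.

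Suppose inductively that $k_0,\dots,k_{s-1}$ are parents of $a$ in $H$, where $1\le s\le r$. We have $k_s\sim a$. Indeed, otherwise $\pth{a,k_{s-1},k_s}$ would be an unshielded non-collider in both graphs. Thus none of $k_1,\dots,k_s$ is adjacent to $b$. The path $\pth{b,k_0,\dots,k_s}$ is therefore a chordless trek in $G$ and a collider path in $H$.

The only chordless path between $b$ and $a$ inside $\{b,k_0,\dots,k_s,a\}$ is $\pth{b,k_0,a}$, a non-collider in $H$. Since $H$ is plain, $\pth{b,k_0,\dots,k_s,a}$ cannot be a collider path in $H$. So $k_s$ has a tail towards $k_{s-1}$ or towards $a$, and in both cases $k_s\in\ant_H(a)$. As $a$ carries an arrowhead in $H$, we obtain $k_s\to a$. This completes the induction.
\end{proof}

\begin{theorem}\label{t:pair}
Two MAGs are dual if and only if they are complementary and both are plain.
\end{theorem}
\begin{proof}
($\Rightarrow$) Dual MAGs $G$ and $H$ are complementary by Lemma~\ref{l:mono}. If $G$ had a first-order path, then $\pth{j,q_1,\dots,q_m,l}$ would be a trek in $H$. Lemmas~\ref{l:trek}(a) and \ref{l:mono} would give $q_1\in\dn(j,l)$, contradicting \eqref{e:first}. So $G$ is plain by Lemma~\ref{l:plain}, and $H$ is plain by symmetry.

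($\Leftarrow$) Let $A=\ant_H(A)$ and $D=V\setminus A$. We claim that, for distinct $x,y\in A$,
\begin{equation}\label{e:claim}
x\not\perp_G y\mid D\quad\Longrightarrow\quad x\text{ and }y\text{ are adjacent in }H^A.
\end{equation}
Put $B=\ant_G(\{x,y\}\cup D)$. By (S1), $G^B$ has a path $\pth{x=u_0,\dots,u_m=y}$ inside $A$. Take a shortest one. Since $G$ is plain, each of its edges can be replaced by a chordless collider path of $G$ inside $B$. Call the resulting walk $\omega$. No junction $u_t$ is a collider on $\omega$, since otherwise $u_{t-1}$ and $u_{t+1}$ would be adjacent in $G^B$.

Each inserted path is a trek in $H$ with endpoints in $A$. By Lemma~\ref{l:trek}(a), $\omega$ lies inside $A$. Each collider $k$ of $\omega$ is thus the inner node of an unshielded collider of $G$ with endpoints in $A$. By Lemma~\ref{l:desc}, all its descendants in $G$ lie in $A$, so $k\notin\an_G(D)$. Since $k\in B$ and $k$ carries an arrowhead, $k\in\an_G(x,y)$.

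Parts (c) and (b) of Lemma~\ref{l:trek} now give a chordless trek of $G$ between $x$ and $y$ inside $A$. It is a collider path in $H$, which proves \eqref{e:claim}.

Now suppose that $i\perp_H j\mid C$, and take $A=\ant_H(\{i,j\}\cup C)$. By (S1), $A\setminus C$ splits into sets $X\ni i$ and $Y\ni j$ with no edge of $H^A$ between them. Then $X\perp_G Y\mid D$ by \eqref{e:claim}. Two applications of (S2) give $i\perp_G j\mid V\setminus(C\cup\{i,j\})$. Exchanging $G$ and $H$ gives the converse implication.
\end{proof}

Plainness cannot be omitted. Let $G$ have edges $j\to q\leftarrow l$ and $q\to i\leftarrow l$, and let $H$ have edges $j\to q\arc i\arc l$ and $q\to l$. These MAGs are complementary, but $j\perp_G l\mid\varnothing$ while $j\not\perp_H l\mid\{q,i\}$.

\subsection{Duality for subclasses of maximal ancestral graphs}
\begin{coro}\label{c:sub}
Two graphs, each of which is an RCG, UG, BG, or DAG, are dual if and only if they are complementary.
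\end{coro}
\begin{proof}
All these graphs are RCGs, and hence plain MAGs.
\end{proof}

\section{Representational Markov duality and algorithms}
\paragraph{Structure of the section.} Each subsection starts with a construction, proves it correct under stated conditions, and then shows that the conditions are necessary.

\subsection{Representational duality to maximal ancestral graphs}
\paragraph{Generating a MAG which is dual to a given MAG.} Consider the following conditions on a MAG $G$.
\begin{description}
\item[(C1)] For every unshielded collider walk with endpoints $a,b$, all descendants of its inner nodes, including the inner nodes themselves, lie in $\dn(a,b)$.
\item[(C2)] $F(k)=\varnothing$ for every node $k$ on a chordless cycle of four or more arcs.
\item[(C3)] For distinct non-adjacent $a,b$, every path between them inside $\dn(a,b)$ has an inner node $k$ such that $k\preceq l$ for a node $l$ next to $k$ on the path.
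\end{description}
A \emph{class} is a maximal set of nodes with a common value of $F$. For a class $K$, let $P_K$ be the set of nodes $i$ with $k\not\preceq i$ for $k\in K$. Obtain $\Gamma_K$ from the skeleton of $G[K\cup P_K]$ by making $P_K$ complete.

An ordering of an undirected graph is \emph{perfect} if the earlier neighbours of each node are pairwise adjacent. A graph is \emph{chordal} if it has no chordless cycle on four or more nodes. In a chordal graph, maximum cardinality search produces a perfect ordering \citep{TY84}, and it can start by listing any given complete set. Step 3 below follows the method of \citet{AMP97} for orienting a chain component.

\begin{alg}\label{a:mag}
(Generating a dual MAG) Start from the skeleton of $G$.
\begin{enumerate}
\item Between adjacent nodes $k,l$ of different classes, put $k\to l$ if $F(k)\subsetneq F(l)$, and put $k\arc l$ if neither set contains the other.
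\item Keep the edges within the class with $F=\varnothing$ as lines.
\item For every other class $K$, find a perfect ordering of $\Gamma_K$ that starts with $P_K$. Direct the edges within $K$ from earlier to later nodes.
\end{enumerate}
\end{alg}

\begin{lemma}\label{l:mag}
If a MAG $G$ satisfies (C1)--(C3), then Algorithm~\ref{a:mag} generates a MAG $H$ dual to $G$.
\end{lemma}
\begin{proof}
\emph{Step 3 is possible.} Let $K$ be a class with $F\ne\varnothing$, and suppose that $\Gamma_K$ has a chordless cycle on at least four nodes. At most two of them are in $P_K$, and two such nodes are consecutive. Take $k\in K$ on the cycle. The two nodes next to it are non-adjacent, so at least one of them is in $K$. By Lemma~\ref{l:F}(b), they form with $k$ an unshielded collider of $G$.

If the cycle avoids $P_K$, it therefore consists of arcs and violates (C2). Otherwise its nodes in $K$ are the inner nodes of an unshielded collider walk with both endpoints in $P_K$, which violates (C1). So $\Gamma_K$ is chordal.

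\emph{$H$ is ancestral.} By construction, $k\in\ant_H(l)$ implies $k\preceq l$, and the endpoints of an arc are incomparable. Nodes with $F=\varnothing$ receive no arrowhead, so no arrowhead meets a line. Suppose that the $kl$-edge has an arrowhead at $k$ and $k\in\an_H(l)$. Since $k\preceq l$, the edge was directed in step 3, with $l$ earlier than $k$. But the directed path from $k$ to $l$ stays in their class, making $k$ earlier than $l$. This is a contradiction.

\emph{$H$ is complementary to $G$.} An unshielded non-collider of $G$ is a collider in $H$ by Lemma~\ref{l:F}(b). Suppose that an unshielded $\pth{i,k,j}$ is a collider in both graphs, and let $K$ be the class of $k$. Then $i$ and $j$ are earlier neighbours of $k$ in $\Gamma_K$, so they are adjacent in $\Gamma_K$. As they are not adjacent in $G$, both lie in $P_K$. This violates (C1).

\emph{$H$ is maximal.} Suppose that $\pth{a,v_1,\dots,v_m,b}$ is an inducing path in $H$. It lies inside $\dn(a,b)$. The arrowheads at $v_1$ and $v_m$ imply that $v_1\in\ant_H(b)$ and $v_m\in\ant_H(a)\setminus\ant_H(b)$. A tail at $a$ on the first edge would make $v_m$ anterior to $b$ through $a$ and $v_1$. So the first edge is an arc, and by symmetry so is the last. All edges of the path are therefore arcs, which violates (C3).

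\emph{$H$ has no first-order path.} Suppose that $\pth{j,q_1,\dots,q_m,l,i}$ is one. In $G$, the path $\pth{j,q_1,\dots,q_m,l}$ is an unshielded trek and $\pth{j,q_1,i}$ is an unshielded collider. Lemma~\ref{l:trek}(a) gives $q_1\to\cdots\to q_m\to l$ in $G$. By (C1), the first-order path lies inside $\dn(j,i)$. Lemma~\ref{l:F}(b) gives $q_1\not\preceq j$.

In $H$, the edges of $\pth{q_1,\dots,q_m,l}$ are arcs. So is the $li$-edge, because $q_m\to i\to l$ would contradict $q_m\arc l$. Thus the first-order path violates (C3).

Finally, $G$ has no first-order path, by \eqref{e:first} and (C1). Both graphs are plain by Lemma~\ref{l:plain}, and they are dual by Theorem~\ref{t:pair}.
\end{proof}

\paragraph{Conditions for the existence of a dual MAG.}
\begin{theorem}\label{t:mag}
A MAG $G$ has a dual MAG if and only if it satisfies (C1)--(C3). One can decide this, and construct a dual when there is one, in polynomial time.
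\end{theorem}
\begin{proof}
($\Rightarrow$) Let $H$ be dual to $G$. By Theorem~\ref{t:pair}, $H$ is plain and complementary to $G$.

An unshielded collider walk of $G$ between $a$ and $b$ is a trek in $H$, so it lies inside $\ant_H(a,b)$. By Lemma~\ref{l:desc}, this set also contains the descendants in $G$ of its inner nodes. Since $\ant_H(a,b)\subseteq\dn(a,b)$ by Lemma~\ref{l:mono}, (C1) holds.

A cycle as in (C2) has no collider in $H$. If one of its edges had an arrowhead in $H$, Lemma~\ref{l:trek}(a) would make it a directed cycle. So it consists of lines, and (C2) follows from Lemma~\ref{l:mono}.

A path violating (C3) is a collider path in $H$, again by Lemma~\ref{l:mono}. As $H$ is plain, it has a chordless collider path $\pth{a,v_1,v_2,\dots,v_n=b}$, $n\ge2$, inside $\dn(a,b)$. This is a trek in $G$, so $\{a,v_2\}\in F(v_1)\setminus F(a)$. Hence $v_1\preceq b$ and $\{a,v_2\}\in F(b)$. By Lemma~\ref{l:F}(a), $G$ has a collider path between $a$ and $b$ inside $\ant_G(a,v_2)$. By Lemma~\ref{l:trek}(a), $v_2\in\ant_G(a,b)$, so that path is inducing. This contradiction proves (C3).

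($\Leftarrow$) This is Lemma~\ref{l:mag}.

For the running time, Lemma~\ref{l:F}(a) computes $F$ by reachability searches. Condition (C1) is checked by reachability on ordered pairs of nodes, with a step from $(u,v)$ to $(v,w)$ whenever $\pth{u,v,w}$ is an unshielded collider. To check (C3), put an arrowhead at $k$ on each $kl$-edge exactly when $k\not\preceq l$, and search for a collider path between $a$ and $b$ inside $\dn(a,b)$. The proof of Lemma~\ref{l:mag} uses (C2) only to make the graphs $\Gamma_K$ in step 3 chordal, so we may test their chordality instead.
\end{proof}

None of the three conditions follows from the other two.
\begin{itemize}
\item The DAG $a\to k\leftarrow b$, $k\to c$ violates only (C1). Here $F$ is non-empty only at $k$.
\item A chordless cycle of four arcs, with all four nodes parents of two further non-adjacent nodes $x,y$, violates only (C2). Here $F=\{\{x,y\}\}$ on the cycle, and $F(x)=F(y)=\varnothing$.
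\item The DAG $j\to q\leftarrow i$, $q\to l\leftarrow i$, $j\to y\leftarrow l$ violates only (C3), on the path $\pth{j,q,l,i}$. Here $F(q)=F(i)=\{\{j,l\}\}$, $F(j)=F(l)=\{\{q,y\},\{i,y\}\}$, and $F(y)=\varnothing$.
\end{itemize}

\subsection{Representational duality to regression chain graphs and their subclasses}
\paragraph{Generating an RCG which is dual to a given MAG.} We remove whole blocks in the way that \citet{DT92} remove single nodes.\footnote{We do not apply Theorem 4 of \citet{S11} to the output of Algorithm~\ref{a:mag}, because its cycle condition is not necessary as stated. The MAG $l\arc x\arc z$, $l\arc y\arc z$, $x\to y$ violates it on the cycle $z\arc x\to y\arc z$, but is Markov equivalent to the BG with the same skeleton.} A non-empty set $T\subseteq W$ is \emph{removable from $W$} if each unshielded V-configuration of $G[W]$ that meets $T$ is a non-collider exactly when its inner node lies in $T$.

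\begin{alg}\label{a:rcg}
(Generating a dual RCG) Start with $W=V$.
\begin{enumerate}
\item While $G[W]$ has an unshielded non-collider, delete a removable set from $W$. Report failure if there is none.
\item Let $\tau_0$ be the remaining set, and let $\tau_1,\dots,\tau_p$ be the deleted sets in reverse order. Return the RCG with these blocks and the skeleton of $G$.
\end{enumerate}
\end{alg}
To find a removable set, let $T$ consist of the nodes of $W$ that are not inner nodes of unshielded colliders in $G[W]$. Repeatedly discard from $T$ any endpoint of an unshielded non-collider of $G[W]$ whose inner node is outside $T$. Every removable set stays inside $T$, and the final $T$ is removable unless it is empty. Thus the algorithm takes polynomial time.

\begin{lemma}\label{l:rcg}
If $G$ is a plain MAG and Algorithm~\ref{a:rcg} does not fail, then its output $H$ is dual to $G$.
\end{lemma}
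\begin{proof}
An unshielded V-configuration inside $\tau_0$ is a collider in $G$ and a non-collider in $H$. For any other, let $\tau_t$ be the highest block that it meets. It is a collider in $H$ exactly when its inner node is in $\tau_t$. Since $\tau_t$ was removable from $\tau_0\cup\dots\cup\tau_t$, this holds exactly when it is a non-collider in $G$. Now apply Theorem~\ref{t:pair}.
\end{proof}

\paragraph{Conditions for the existence of a dual in a subclass.}
\begin{theorem}\label{t:rcg}
Let $G$ be a MAG.
\begin{enumerate}
\item[(a)] $G$ has a dual RCG if and only if it is plain and every $W\subseteq V$ for which $G[W]$ has an unshielded non-collider has a removable set.
\item[(b)] $G$ has a dual DAG if and only if it is plain and every non-empty $W\subseteq V$ has a removable set consisting of one node.
\end{enumerate}
In both cases existence can be decided, and a dual constructed, in polynomial time.
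\end{theorem}
\begin{proof}
($\Rightarrow$) By Theorem~\ref{t:pair}, $G$ is plain and complementary to its dual $H$. Let $\tau_t$ be the highest block of $H$ meeting $W$. In (a) we have $t\ge1$, since $H[W]$ has a collider. In (b) we take $\tau_0$ empty and the other blocks to be single nodes. In both cases complementarity makes $W\cap\tau_t$ removable from $W$.

($\Leftarrow$) Part (a) follows from Lemma~\ref{l:rcg}. For (b), delete single removable nodes until $W$ is empty, and use the same proof.

For the decision problem, first use Theorem~\ref{t:mag} to check that a dual MAG exists. If so, $G$ is plain. The deletion procedure then succeeds, whatever choices it makes, exactly when a dual of the required type exists.
\end{proof}

\begin{coro}\label{c:ub}
A MAG has a dual BG if and only if it has no unshielded collider. It has a dual UG if and only if it has no unshielded non-collider.
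\end{coro}
\begin{proof}
Each condition says that the MAG is complementary to the BG, respectively the UG, on its skeleton. Either excludes first-order paths, so Lemma~\ref{l:plain} and Theorem~\ref{t:pair} apply.
\end{proof}
Corollary~\ref{c:ub} is the dual form of the two mirror results quoted in the introduction.

Even the dual of a DAG may lie outside the RCG models. Take the DAG on $\{1,\dots,5\}$ with $s\to t$ for all $s<t$, except for the pairs $\{1,5\}$ and $\{2,3\}$. Its only separations are $2\perp3\mid1$ and $1\perp5\mid\{2,3,4\}$. It has the dual MAG
\[
5\to t\ \text{ and }\ 1\arc t\quad(t=2,3,4),\qquad 2\leftarrow4\to3.
\]
A set removable from $V$ cannot contain the colliders $4$ and $5$. The non-collider $\pth{1,4,5}$ then excludes $1$, and $\pth{2,1,3}$ excludes $2$ and $3$. Hence there is no dual RCG.

\subsection{Representational duality between directed acyclic graphs}
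\paragraph{Generating a DAG which is dual to a given DAG.} An arrow $x\to y$ of a DAG is \emph{transitive} if every child of $y$ is a child of $x$. Equivalently, there is no unshielded non-collider $\pth{x,y,z}$. Consider two conditions on a DAG.
\begin{description}
\item[(D1)] There is no path $\pth{a,b,c,d}$ on which both V-configurations are unshielded non-colliders.
\item[(D2)] At least one arrow of every unshielded collider is transitive.
\end{description}

\begin{alg}\label{a:dag}
(Generating a dual DAG) Reverse all transitive arrows of $G$ simultaneously, and keep the other arrows.
\end{alg}

\begin{lemma}\label{l:dag}
If a DAG $G$ satisfies (D1) and (D2), then Algorithm~\ref{a:dag} generates a DAG $H$ dual to $G$.
\end{lemma}
\begin{proof}
By (D2), every unshielded collider of $G$ becomes a non-collider. On an unshielded non-collider of $G$, an arrow entering the inner node is not transitive, so it is kept. An arrow leaving the inner node is transitive by (D1), so it is reversed. Thus $G$ and $H$ are complementary. By Corollary~\ref{c:sub}, it remains to prove that $H$ is acyclic.

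A shortest directed cycle of $H$ is chordless. If it had four or more nodes, they would all be colliders on it in $G$, which is impossible in a DAG. So it is a triangle, whose edges in $G$ are $a\to b\to c$ and $a\to c$.

If $a\to b$ and $b\to c$ are both transitive, then so is $a\to c$, and the triangle stays acyclic. The only other way to obtain a cycle is to keep $a\to b$ and $b\to c$ and to reverse $a\to c$. In that case $G$ has $b\to u$ with $a\not\sim u$, and $c\to w$ with $b\not\sim w$. Transitivity of $a\to c$ gives $a\to w$. Then $\pth{w,a,b,u}$ violates (D1).
\end{proof}

\paragraph{Conditions for the existence of a dual DAG.}
\begin{theorem}\label{t:dag}
A DAG has a dual DAG if and only if it has none of the following as an induced subgraph:
\begin{enumerate}
\item[(i)] a path on four nodes without a collider;
\item[(ii)] a cycle on four nodes with exactly one collider;
\item[(iii)] the graph $a\to k\leftarrow b$, $k\to c$;
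\item[(iv)] the graph $a\to k\leftarrow b$, $a\to c\leftarrow k$, $b\to d\leftarrow k$;
\item[(v)] the graph in (iv) with the additional arrow $c\to d$.
\end{enumerate}
In this case Algorithm~\ref{a:dag} generates a dual.
\end{theorem}
\begin{proof}
We first show that avoiding these subgraphs is equivalent to (D1) and (D2). A path $\pth{a,b,c,d}$ violating (D1) induces (i) if $a\not\sim d$. If $a\sim d$, it induces a cycle on which exactly one of $a,d$ is a collider, giving (ii). Conversely, (i) and (ii) violate (D1).

If $a\to k\leftarrow b$ violates (D2), then $k$ has children $d\not\sim a$ and $c\not\sim b$. If one of them is adjacent to neither $a$ nor $b$, we obtain (iii). Otherwise $c\ne d$, $a\to c$, and $b\to d$, which gives (iv) or (v) up to relabelling. Conversely, (iii)--(v) violate (D2).

($\Rightarrow$) A dual DAG $H$ is complementary to $G$. A violation of (D1) would force $b\arc c$ in $H$. A non-transitive arrow $x\to y$ lies on an unshielded non-collider $\pth{x,y,z}$, so it keeps its arrowhead in $H$. A violation of (D2) would therefore be an unshielded collider in both graphs.

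($\Leftarrow$) This is Lemma~\ref{l:dag}.
\end{proof}

If all arrows are transitive, we recover the duality with the reversed DAG. For a different example, take $j\to q\leftarrow l$, $q\to i\leftarrow l$. Only $j\to q$ is kept, and the dual is the same graph with $i$ and $l$ interchanged.

The finite list depends on requiring the dual to be a DAG.

\begin{prop}
There are arbitrarily large DAGs that have no dual MAG, although each of their proper induced subgraphs has a dual RCG.
\end{prop}
\begin{proof}
For $m\ge1$, take $q_0\to q_1\to\cdots\to q_{m+1}$ together with $i\to q_s$ for $1\le s\le m$. The only unshielded collider is $\pth{q_0,q_1,i}$. The descendant $q_{m+1}$ of $q_1$ is adjacent to neither $q_0$ nor $i$. By Lemma~\ref{l:desc} and Theorem~\ref{t:pair}, there is no dual.

An induced subgraph missing $q_0$, $q_1$, or $i$ has a dual BG by Corollary~\ref{c:ub}. In any other proper induced subgraph, let $q_t$ be the first missing node. Form the RCG on its skeleton with $\tau_0=\varnothing$, $\tau_1=\{q_0,\dots,q_{t-1}\}$, and all other nodes in $\tau_2$. Its only unshielded non-collider is $\pth{q_0,q_1,i}$, so it is a dual by Corollary~\ref{c:sub}.
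\end{proof}

\section{Summary}
\paragraph{Summary of internal and external duality.} For RCGs and their subclasses, Markov equivalence requires the same skeleton and the same status for each unshielded V-configuration. Duality requires the same skeleton and the opposite status. For general MAGs, duality also requires that neither graph have a minimal collider path with a chord.

\paragraph{Summary of representational duality.} Each entry below is a necessary and sufficient condition for a graph of the row class to have a dual in the column class. In every case a dual can be constructed in polynomial time. UGs and BGs are covered by the row for RCGs.

\begin{center}\small
\begin{tabular}{|c|c|c|c|c|c|}\hline
 & MAG & RCG & BG & UG & DAG\\\hline
MAG & (C1)--(C3) & Plain; removable & No unshielded & No unshielded & Plain; removable\\
 & & sets (Thm.~\ref{t:rcg}a) & collider & non-collider & nodes (Thm.~\ref{t:rcg}b)\\\hline
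RCG & (C1)--(C3) & Removable & No unshielded & No unshielded & Removable\\
 & & sets & collider & non-collider & nodes\\\hline
DAG & (C1)--(C3) & Removable & No unshielded & No unshielded & None of (i)--(v)\\
 & & sets & collider & non-collider & (Thm.~\ref{t:dag})\\\hline
\end{tabular}
\end{center}

\end{document}
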